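\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Zero Duality Gap in Safe Reinforcement Learning via Elimination of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the control of a discounted Markov Decision Process (MDP) under several safety requirements. Paternain, Calvo-Fullana, Chamon and Ribeiro showed that this non-convex problem has no duality gap when some policy is strictly feasible. Existing proofs first establish that the occupation measures form a convex set and then invoke a duality theorem from convex analysis. We give a direct proof with three features. (i) It moves the constraints into the reward one at a time and gives each multiplier by a formula. (ii) It only ever combines two policies, and one telescoping identity gives the value of the combination. (iii) Beyond the basic rules of integration it uses only the Radon--Nikodym theorem, so it applies to arbitrary measurable state and action spaces. The same argument bounds the duality gap for parametrized policies. A two-state example shows that the bound originally stated for that case lacks a factor $1/(1-\gamma)$, where $\gamma$ is the discount factor, and we prove the corrected bound.
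\end{abstract}

\section{Introduction}\label{sec_intro}

A controller that is learned from data must often keep the system away from dangerous states while it performs its task. A common way to enforce this is to put a price on each requirement and add it to the reward. Strong duality is the statement that correct prices exist.

\subsection{Duality in safe reinforcement learning}

Paternain, Calvo-Fullana, Chamon and Ribeiro~\cite{safe} express safety through lower bounds on the discounted time spent in given sets. The resulting problem is not convex in the policy. Their main theorem~\cite[Theorem~3]{safe} says that its duality gap is nonetheless zero, provided that the reward is bounded and some policy satisfies all the constraints strictly. A version for general bounded constraint rewards appears in~\cite[Theorem~1]{zdg}.

We prove this theorem in the general version and without additional hypotheses (Section~\ref{sec_zdg}). The idea is as follows. Take one constraint, a policy that satisfies it strictly, and a policy that violates it. The two can be blended into a policy that meets the constraint with equality, and this blend cannot beat the optimum. Hence the reward gained per unit of violation never exceeds the reward lost per unit of slack. The smallest loss rate is therefore a correct price. Adding the priced constraint to the reward leaves a problem of the same kind with one constraint fewer.

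We then turn to parametrized policies (Section~\ref{sec_params}), for which \cite[Theorem~4]{safe} bounds the gap in terms of the approximation error. That bound is correct if all values are normalized by $1-\gamma$, and we prove it in this form. For the unnormalized values defined in~\cite{safe} it is false, as an example shows (Section~\ref{sec_example}). The conclusion that rich parametrizations have a small gap is unaffected. Before setting up the problem, we compare our argument with earlier ones.

\subsection{Alternative approaches to strong duality}

The earlier proofs that we know have two stages. The first shows that the state-action occupation measures of stationary policies form a convex set. The shortest route averages two such measures, checks that the average satisfies the flow equation, disintegrates it into a state marginal and a policy, and shows that the flow equation of this policy has a unique solution. See~\cite{borkar,altman} for countable state spaces, and \cite[Section~3.2]{fjn} and~\cite{laroche} for general ones. Both~\cite{safe} and~\cite{zdg} quote this stage from~\cite{borkar}.

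The second stage applies a duality theorem. In~\cite{safe} this is the supporting hyperplane theorem, followed by two arguments by contradiction on the signs of the normal vector. In~\cite{zdg} it is the duality theorem for concave perturbation functions. For finite MDPs one can use linear programming or Slater's theorem~\cite{altman}, as in the recent proofs in \cite[Appendix~D.2]{zaccaria} and \cite[Appendix~L]{lu}.

Our proof replaces the first stage with one integral whose integrand vanishes, and the second with an infimum of ratios. It uses no measure on state-action pairs, no disintegration, no uniqueness argument and no separation or minimax theorem. It also does not need optimal policies to exist.

The ingredients have classical sources. Lemma~\ref{L:difference} is the performance difference lemma of Kakade and Langford~\cite{kakade}, which we reprove. The conclusion of Lemma~\ref{L:blend} is known from the works above. Its weights appear in \cite[Lemma~5]{fjn}, where they are read off after convexity has been established. The choice of a constant between two families of ratios is the one-step extension in the proof of the Hahn--Banach theorem \cite[Theorem~5.16]{rudin}. Induction on the number of inequalities is familiar from proofs of Farkas' lemma, e.g.,~\cite{bartl}. What we contribute is the short, complete proof obtained by combining these ideas, together with the correction of the parametric bound.

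\section{Problem Formulation}\label{sec_problem}

Let the state space $\cS$ and the action space $\cA$ be measurable spaces. Compact sets with their Borel $\sigma$-algebras, as in~\cite{safe}, are a special case. Fix a distribution for the initial state $s_0$, a transition kernel $p(ds'|s,a)$ and a discount factor $\gamma\in(0,1)$. A \emph{policy} is a stochastic kernel $\pi(da|s)$, used at every time step. We write $\Pi$ for the set of all policies.

\begin{definition}\label{def_return}
A \emph{return} is a function on $\Pi$ of the form
\begin{equation}
J_f(\pi)=\E\left[\sum_{t=0}^\infty\gamma^t f(s_t,a_t)\,\Big|\,\pi\right],
\end{equation}
where $f:\cS\times\cA\to\R$ is bounded and measurable.
\end{definition}

Returns are bounded, and they form a vector space that contains the constants. The objective is a return $V=J_r$. The constraints are $U_i\geq c_i$ for $i=1,\ldots,m$, where $c_i\in\R$ and $U_i=J_{r_i}$. In the safe learning problem $r_i(s,a)=\mathbbm{1}(s\in\cS_i)$ for measurable safe sets $\cS_i$. Each slack $G_i=U_i-c_i$ is again a return, and the primal problem is
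\begin{equation}\label{P:primal}
P^\star=\sup\bigl\{V(\pi):\pi\in\Pi,\ G_i(\pi)\geq0\text{ for all }i\bigr\}.
\end{equation}
For $\lambda\in\R^m_+$, the Lagrangian is $\cL(\pi,\lambda)=V(\pi)+\sum_{i}\lambda_iG_i(\pi)$. The dual function and the dual problem are
\begin{equation}\label{P:dual}
d(\lambda)=\sup_{\pi\in\Pi}\cL(\pi,\lambda),\qquad
D^\star=\inf_{\lambda\in\R^m_+}d(\lambda).
\end{equation}
Since $\cL(\pi,\lambda)\geq V(\pi)$ for feasible $\pi$, we always have $D^\star\geq P^\star$. This is weak duality. Two remarks on the scope of the formulation are in order.

\begin{remark}
We write suprema where~\cite{safe} writes maxima, because bounded rewards do not guarantee attainment. The two agree whenever the maxima exist. We set $\sup\emptyset=-\infty$.
\end{remark}

\begin{remark}
The duality theorem of~\cite{safe} is stated for the discounted problem. Undiscounted problems with a finite horizon $T$ are covered too, once time is made part of the state. Take $\gamma=1/2$ and replace each reward $f$ by the bounded reward $2^t\mathbbm{1}(t\leq T)f$.
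\end{remark}

\section{Constraints Can Be Priced One at a Time}\label{sec_zdg}

This section proves that $P^\star=D^\star$. We first show how to blend two policies (Section~\ref{sec_blend}), and then use blends to construct the multipliers (Section~\ref{sec_elim}).

\subsection{Blending two policies}\label{sec_blend}

For a policy $\sigma$, let $\nu_\sigma=\sum_{t\geq0}\gamma^t\,\mathbb{P}(s_t\in\cdot\mid\sigma)$. This is a measure on $\cS$ of mass $1/(1-\gamma)$. Given a bounded measurable reward $f$ and a policy $\pi$, let $v(s)$ be the expected discounted sum of $f$ under $\pi$ from the state $s$. Define the usual Q-function and its average under $\sigma$,
\begin{align}
Q(s,a)&=f(s,a)+\gamma\int_\cS v(s')\,p(ds'|s,a),\label{eqn_q}\\
Q_\sigma(s)&=\int_\cA Q(s,a)\,\sigma(da|s).
\end{align}
These functions are bounded and measurable. The next lemma uses them to compare $\pi$ with any other policy.

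\begin{lemma}\label{L:difference}
With $Q$ formed from $f$ and $\pi$, every $\sigma\in\Pi$ satisfies
\begin{equation}\label{eqn_difference}
J_f(\sigma)-J_f(\pi)=\int_\cS\bigl(Q_\sigma-Q_\pi\bigr)\,d\nu_\sigma.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_difference}.
\end{proof}

Returns are not linear in the policy, so mixing two policies with a constant weight does not average their returns. However, once $Q$ is fixed, the integrand in \eqref{eqn_difference} is affine in $\sigma$ at each state. A weight that depends on the state can therefore do the job.

\begin{lemma}\label{L:blend}
For any $\pi_0,\pi_1\in\Pi$ and $\alpha\in[0,1]$ there is a policy $\pi\in\Pi$, called their \emph{blend}, such that every return $J$ satisfies
\begin{equation}
J(\pi)=(1-\alpha)J(\pi_0)+\alpha J(\pi_1).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_blend}.
\end{proof}

\subsection{Eliminating the constraints}\label{sec_elim}

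We can now state and prove the main result, which contains \cite[Theorem~3]{safe} and \cite[Theorem~1]{zdg}.

\begin{theorem}\label{T:duality}
Let $r,r_1,\ldots,r_m$ be bounded and measurable, and let some $\pi^\ddagger\in\Pi$ satisfy $U_i(\pi^\ddagger)>c_i$ for all $i$. Then $P^\star=D^\star$, and the infimum in \eqref{P:dual} is attained.
\end{theorem}

\begin{proof}
The value $P^\star$ is finite, since $V$ is bounded and $\pi^\ddagger$ is feasible. For $k=0,\ldots,m$, let $\cF_k$ be the set of policies with $G_i\geq0$ for all $i>k$. Each $\cF_k$ contains $\pi^\ddagger$ and is closed under blending. We choose $\lambda_1,\ldots,\lambda_m\geq0$ in turn so that
\begin{equation}\label{eqn_invariant}
W_k\triangleq V-P^\star+\sum_{i=1}^k\lambda_iG_i\leq0\quad\text{on }\cF_k.
\end{equation}
For $k=0$ this holds by the definition of $P^\star$. For $k=m$ we have $\cF_m=\Pi$, so it says $d(\lambda)\leq P^\star$, which together with weak duality proves the theorem.

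Assume \eqref{eqn_invariant} for $k-1$, and write $W=W_{k-1}$ and $G=G_k$. Both are returns, and $W\leq0$ at every policy of $\cF_k$ with $G\geq0$. Set
\begin{equation}\label{eqn_multiplier}
\lambda_k=\inf\left\{\frac{-W(\pi)}{G(\pi)}:\pi\in\cF_k,\ G(\pi)>0\right\}.
\end{equation}
The ratios are nonnegative and $\pi^\ddagger$ supplies one of them, so $0\leq\lambda_k<\infty$. We must show that $W(\sigma)+\lambda_kG(\sigma)\leq0$ for every $\sigma\in\cF_k$. If $G(\sigma)>0$, this follows from \eqref{eqn_multiplier}.

If $G(\sigma)\leq0$, take any $\pi\in\cF_k$ with $G(\pi)>0$. Blend $\sigma$ and $\pi$ with weights proportional to $G(\pi)$ and $-G(\sigma)$, respectively. The blend lies in $\cF_k$ and has $G=0$, so it has $W\leq0$. That is, $G(\pi)W(\sigma)-G(\sigma)W(\pi)\leq0$, or
\begin{equation}
W(\sigma)+\frac{-W(\pi)}{G(\pi)}\,G(\sigma)\leq0.
\end{equation}
Letting the ratio tend to its infimum $\lambda_k$ completes the induction.
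\end{proof}

Formula \eqref{eqn_multiplier} says what the multipliers are. The price of the $k$-th constraint is the smallest loss of reward per unit of slack, when the earlier constraints are priced and the later ones are enforced. Strict feasibility serves only to make the set in \eqref{eqn_multiplier} non-empty. We use this observation in the next section, where the policies are restricted to a parametric family.

\section{Parametric Policies Have a Small Gap}\label{sec_params}

From now on $r_i=\mathbbm{1}(s\in\cS_i)$ and $|r|\leq B_r$. Let $\pi_\theta\in\Pi$ be a family of policies indexed by $\theta\in\R^n$. Write $P^\star_\theta$ and $D^\star_\theta$ for the values of \eqref{P:primal} and \eqref{P:dual} when $\pi$ ranges over this family only. We measure the richness of the family as in \cite[Definition~2]{safe}.

\begin{definition}\label{def_universal}
For $\epsilon>0$, the family is \emph{$\epsilon$-universal} if each $\pi\in\Pi$ admits a $\theta$ such that $\|\pi(\cdot|s)-\pi_\theta(\cdot|s)\|_1\leq\epsilon$ for all $s\in\cS$.
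\end{definition}

Here $\|\cdot\|_1$ is the total variation norm, which is the $L^1$ distance when the policies have densities. Raising every threshold $c_i$ by $\eta$ turns the dual function into $d(\lambda)-\eta\|\lambda\|_1$. The gap is controlled by a minimizer of this function.

\begin{theorem}\label{T:param}
Let the family be $\epsilon$-universal and put $\eta=\epsilon/(1-\gamma)^2$.

(i) If $\lambda_\eta$ minimizes $d(\lambda)-\eta\|\lambda\|_1$ over $\R^m_+$, then
\begin{equation}\label{eqn_gap}
P^\star_\theta\leq D^\star_\theta\leq P^\star_\theta+\bigl(B_r+\|\lambda_\eta\|_1\bigr)\eta.
\end{equation}

(ii) If some policy has $G_i\geq\zeta$ for all $i$, where $\zeta\geq2\eta$, then a minimizer exists and $\|\lambda_\eta\|_1\leq4B_r/((1-\gamma)\zeta)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_param}.
\end{proof}

For a fixed strictly feasible problem, the gap is thus $O(\epsilon)$. Now multiply $V$, $U_i$ and $c_i$ by $1-\gamma$. The multipliers do not change, while the tightening and the bound become $\epsilon/(1-\gamma)$ and $(B_r+\|\lambda_\eta\|_1)\epsilon/(1-\gamma)$. This is exactly the statement of \cite[Theorem~4]{safe}, read for normalized values.

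In~\cite{safe}, however, the values are not normalized. The proof given there writes a difference of values as an integral against normalized occupation measures and omits the factor $1/(1-\gamma)$. The next section shows that this factor is needed.

\section{A Numerical Example}\label{sec_example}

Let $\cS=\cA=\{0,1\}$ and $s_0=0$. From state $0$, action $a$ leads to state $a$. State $1$ is absorbing. The reward is $r(s,a)=s$, so $B_r=1$, and the only safe set is $\{0\}$. Put $H=1/(1-\gamma)$. A policy with $\pi(1|0)=x$ has
\begin{equation}
U=\frac{1}{1-\gamma+\gamma x}\in[1,H],\qquad V=H-U.
\end{equation}
Take $\gamma\in[0.9,1)$, $\epsilon=(1-\gamma)^2$ and the threshold $c=H-1/2$. The policy with $x=0$ is strictly feasible.

Let the family consist of all policies with $x\in\{0\}\cup[\epsilon,1]$. It can be indexed by $\R^2$, as Definition~\ref{def_universal} asks for no continuity in $\theta$. Every $x\in[0,1]$ is within $\epsilon/2$ of an allowed value, so the family is $\epsilon$-universal. For $x\geq\epsilon$ we have
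\begin{equation}
H-U\geq\frac{\gamma}{1+\gamma(1-\gamma)}>\frac12.
\end{equation}
Hence only $x=0$ is feasible within the family, and $P^\star_\theta=0$.

The Lagrangian is affine in $U$, so it is maximized at $x=0$ or $x=1$, both of which are allowed. For any threshold $c'\in(1,H)$, the parametric and unrestricted dual functions therefore both equal
\begin{equation}
\max\bigl\{\lambda(H-c'),\ H-1-\lambda(c'-1)\bigr\}.
\end{equation}
The unique minimizer is $\lambda=1$, with value $H-c'$. Taking $c'=c$ gives $D^\star_\theta-P^\star_\theta=1/2$.

The tightened threshold of \cite[Theorem~4]{safe} is $c'=c+\epsilon/(1-\gamma)<H$, so its multiplier is $1$. That theorem then bounds the gap by $2\epsilon/(1-\gamma)=2(1-\gamma)$. For $\gamma=0.9$, $\epsilon=0.01$ and $c=9.5$, the bound is $0.2$ and the gap is $0.5$. The same computation with $\gamma\to1$ shows that Theorem~\ref{T:param}(i) fails if $\eta$ is replaced by $C\epsilon/(1-\gamma)^\kappa$, for any constants $C>0$ and $\kappa<2$.

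\section{Conclusions}

We have proved that the safe learning problem has zero duality gap by pricing its constraints one after another. Each price is an infimum of ratios, and it is justified by a blend of two policies. The argument is self-contained apart from the Radon--Nikodym theorem, and it needs no topology on states, actions or policies. It also bounds the gap for parametric policies, where the correct dependence on the discount factor is $\epsilon/(1-\gamma)^2$.

\appendix

\subsection{Proof of Lemma~\ref{L:difference}}\label{app_difference}

Conditioning on the first step gives $v=Q_\pi$. Also $J_f(\pi)=\E[v(s_0)]$, and the law of $s_0$ does not depend on the policy. Since $v$ is bounded, $-v(s_0)=\sum_{t\geq0}\gamma^t(\gamma v(s_{t+1})-v(s_t))$ along every trajectory. Take expectations under $\sigma$ and add $J_f(\sigma)$ to get
\begin{multline}
J_f(\sigma)-J_f(\pi)\\
=\sum_{t=0}^\infty\gamma^t\,\E\bigl[f(s_t,a_t)+\gamma v(s_{t+1})-v(s_t)\mid\sigma\bigr].
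\end{multline}
Given $s_t$, the expression in brackets has mean $Q_\sigma(s_t)-Q_\pi(s_t)$. This yields \eqref{eqn_difference}.\hfill$\square$

\subsection{Proof of Lemma~\ref{L:blend}}\label{app_blend}

We use the Radon--Nikodym theorem \cite[Theorem~6.10]{rudin} in the following form: if $\nu'\leq\nu$ are finite measures, then $d\nu'=w\,d\nu$ for some measurable $w$ with values in $[0,1]$. Apply it to $\nu'=\alpha\nu_{\pi_1}$ and $\nu=(1-\alpha)\nu_{\pi_0}+\alpha\nu_{\pi_1}$. Then also $(1-\alpha)\,d\nu_{\pi_0}=(1-w)\,d\nu$. Define the policy
\begin{equation}
\pi(\cdot|s)=(1-w(s))\,\pi_0(\cdot|s)+w(s)\,\pi_1(\cdot|s).
\end{equation}
For any return $J_f$, form $Q$ from $f$ and this $\pi$. Lemma~\ref{L:difference} with $\sigma=\pi_0$ and $\sigma=\pi_1$ gives
\begin{multline}
(1-\alpha)J_f(\pi_0)+\alpha J_f(\pi_1)-J_f(\pi)\\
=\int_\cS\bigl((1-w)Q_{\pi_0}+wQ_{\pi_1}-Q_\pi\bigr)\,d\nu.
\end{multline}
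The integrand is identically zero by the definition of $\pi$.\hfill$\square$

\subsection{Proof of Theorem~\ref{T:param}}\label{app_param}

The first inequality in \eqref{eqn_gap} is weak duality. For the second, let $\pi_\theta$ approximate $\pi$ as in Definition~\ref{def_universal}, and apply Lemma~\ref{L:difference} with $\sigma=\pi_\theta$. For $f=r$ we have $|Q|\leq B_r/(1-\gamma)$, so the integrand is at most $\epsilon B_r/(1-\gamma)$ in absolute value. For $f=r_i$, the function $Q$ is within $1/(2(1-\gamma))$ of a constant, and constants cancel in $Q_\sigma-Q_\pi$. Since $\nu_\sigma$ has mass $1/(1-\gamma)$,
\begin{equation}\label{eqn_approx}
|V(\pi_\theta)-V(\pi)|\leq B_r\eta,\qquad|G_i(\pi_\theta)-G_i(\pi)|\leq\eta/2.
\end{equation}

Put $\tilde G_i=G_i-\eta/2$ and fix a real number $b>P^\star_\theta+B_r\eta$. By \eqref{eqn_approx}, a policy with all $\tilde G_i\geq0$ has a feasible approximation, and so it satisfies $V\leq b$. We repeat the induction of Theorem~\ref{T:duality}, with $\cF_k$ defined by the $\tilde G_i$ and with
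\begin{equation}
W_k=V-b+\sum_{i=1}^k\lambda_i\bigl(\tilde G_i-\eta/2\bigr).
\end{equation}
We have just seen that $W_0\leq0$ on $\cF_0$. At step $k$ there are two cases. If $\tilde G_k>0$ somewhere on $\cF_k$, the earlier argument gives $\lambda_k\geq0$ with $W_k\leq W_{k-1}+\lambda_k\tilde G_k\leq0$ on $\cF_k$. Otherwise $W_k\leq W_{k-1}-\lambda_k\eta/2$ on $\cF_k$, and this is nonpositive for large $\lambda_k$ because $W_{k-1}$ is bounded.

At $k=m$ we obtain $\lambda\in\R^m_+$ with $d(\lambda)-\eta\|\lambda\|_1\leq b$. The minimizer $\lambda_\eta$ satisfies the same inequality, so
\begin{equation}
D^\star_\theta\leq d(\lambda_\eta)\leq b+\eta\|\lambda_\eta\|_1.
\end{equation}
As $d(\lambda_\eta)$ is finite, $b$ cannot be arbitrarily negative, and thus $P^\star_\theta>-\infty$. Letting $b$ decrease to $P^\star_\theta+B_r\eta$ proves (i).

For (ii), the given policy is strictly feasible for the thresholds $c_i+\eta$, so Theorem~\ref{T:duality} provides a minimizer. Evaluating the Lagrangian at that policy, and comparing any minimizer $\lambda_\eta$ with $\lambda=0$, gives
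\begin{equation}
\frac{\zeta}{2}\|\lambda_\eta\|_1-\frac{B_r}{1-\gamma}
\leq d(\lambda_\eta)-\eta\|\lambda_\eta\|_1\leq d(0)\leq\frac{B_r}{1-\gamma}.
\end{equation}
Rearranging yields the bound on $\|\lambda_\eta\|_1$.\hfill$\square$

\end{document}
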